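# Qualitative Decision Criteria as Limits of Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which decision criteria, qualitative or not, can be reconciled with expected utility. We consider continuous monotone preferences over acts, with finitely many states and a connected set of consequences. Such a preference is a uniform limit of state-dependent expected utilities if and only if it satisfies a single axiom: two improvements, each bearing on one state, never outweigh each other. The same axiom characterizes the preferences whose ties can be broken by a non-Archimedean expected utility. Neither strict monotonicity nor a third state is assumed. The infinite list of cancellation conditions for additive refinement thus reduces to one condition of order four, and order three does not suffice. On finite scales, we describe all Sugeno integrals that a subjective expected utility can refine.

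## 1 INTRODUCTION

Qualitative criteria evaluate acts by maxima and minima where expected utility uses sums. The optimistic and pessimistic possibilistic utilities of [Dubois & Prade 1995] are the basic examples. [Dubois, Prade, & Sabbadin 1998] axiomatized the larger family of Sugeno integrals in the framework of [Savage 1954]. All these criteria can ignore a real improvement of an act, and they violate the sure-thing principle. The latter paper therefore ends by asking how conditional acts should be handled.

The most successful answer has been to break ties. [Fargier & Sabbadin 2005] showed that both possibilistic utilities can be refined by an expected utility with very unequal probabilities and utility increments. The sure-thing principle and conditioning are then recovered without reversing any strict preference. [Weng 2005] studied refinements of the binary possibilistic utility of [Giang & Shenoy 2005]. A general Sugeno integral has no such refinement, and [Dubois & Fargier 2009] turned to Choquet integrals. These works treat particular formulas, and leave open a general question: which preferences are expected utilities seen at a coarser resolution?

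Measurement theory offers two kinds of results. The first characterizes additive refinement on finite sets by an infinite list of cancellation conditions ([Scott 1964], [Fishburn 1970]; see [Narens 1974] for non-Archimedean representations). No initial part of this list suffices for all numbers of states, even with two consequences [Taylor & Zwicker 1995]. The second kind uses continuity to replace the list by one condition ([Debreu 1960], [Wakker 1989]). It yields exact representations, in which an improvement that matters somewhere matters everywhere, and so it excludes qualitative criteria. The conditioning theorem of [Berton, Doldi, & Maggis 2024] also assumes strict monotonicity. [Segal & Sobel 2002] do allow strict preferences to turn into ties and obtain combinations of minimum, maximum and sum, but for symmetric preferences. [Benyamine et al. 2026] single out the same three operations among law-invariant risk measures that admit dynamic programming.

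In this paper we answer the general question for continuous monotone preferences, with no symmetry and no strict monotonicity. An improvement *outweighs* another if it lets some act overtake a better act that has received the other improvement. Theorem 1 says that a preference is a limit of state-dependent expected utilities exactly when this relation is asymmetric. Asking only that conditional preferences never be reversed is not enough: we exhibit a criterion with this property that has no refinement satisfying the sure-thing principle. We then return to Sugeno integrals. Theorem 2 settles their refinement by state-independent expected utility on every finite scale, and Theorem 3 does so on a connected scale.

## 2 REFINEMENTS AND THE SURE-THING PRINCIPLE

Let $S=\{1,\dots,n\}$, $n\ge2$, be the set of states. The set $X$ of consequences is a connected separable topological space. Acts are elements of $X^S$, and consequences are identified with constant acts. The act $fAh$ equals $f$ on the event $A$ and $h$ elsewhere. We keep the names used in [Dubois, Prade, & Sabbadin 1998] for the first three axioms.

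**Sav 1** *Ranking*: $\preceq$ is a complete preorder on $X^S$.

**WS 3** *Weak compatibility with constant acts*: if $x\preceq y$, then $xAh\preceq yAh$ for all $A$ and $h$.

**Sav 5** *Non triviality*: not all consequences are indifferent.

**C** *Continuity*: the sets $\{g:g\prec f\}$ and $\{g:g\succ f\}$ are open, and $X$ has a best and a worst element.

**Definition 1** A *criterion* is a continuous nondecreasing function $M:[0,1]^S\to[0,1]$ with $M(c,\dots,c)=c$ for all $c$.

**Proposition 1** *Under* **Sav 1**, **WS 3**, **Sav 5** *and* **C**, *there are a continuous surjection $\mu:X\to[0,1]$ and a criterion $M$ such that $f\mapsto M(\mu\circ f)$ represents $\preceq$.*

*Proof.* A continuous complete preorder on a connected separable space has a continuous utility [Debreu 1954]. Normalize it to be 0 at the worst consequence and 1 at the best, and let $\mu$ be its restriction to constant acts. By **WS 3**, applied one state at a time, the utility of $f$ is a nondecreasing function $M$ of $\mu\circ f$. Each one-variable section of $M$ is monotone and has a connected range, so it is continuous. A monotone separately continuous function is continuous. □

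From now on $X=[0,1]$, and $f\succ g$ means $M(f)>M(g)$. We call $M(f)$ the *value* of $f$.

**Definition 2** A function $U$ *refines* $M$ on a set of acts if $f\succ g$ implies $U(f)>U(g)$ on that set. Refinement by a complete preorder is defined in the same way. A *state-dependent expected utility* is a function $U(f)=\sum_i u_i(f_i)$ with strictly increasing $u_i$. When the $u_i$ are real and continuous, the *certainty equivalent* of $f$ is the number $c$ with $U(c,\dots,c)=U(f)$.

Here the probabilities are absorbed in the $u_i$. We speak of *subjective* expected utility when $u_i=P(\{i\})\,u$ for a probability $P$ and a common utility $u$. Every such $U$ satisfies the first of the following axioms, so whatever it refines satisfies the second.

**Sav 2** *Sure-thing principle*: $fAh\preceq gAh$ implies $fAh'\preceq gAh'$.

**WS 2** *Weak sure-thing principle*: $fAh\prec gAh$ implies $fAh'\preceq gAh'$.

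**Definition 3** A *cancelling family of order $m$* is a list of strict preferences $f^k\succ g^k$, $k=1,\dots,m$, repetitions allowed, such that in each state $i$ the list $(f_i^k)_k$ is a permutation of $(g_i^k)_k$.

A cancelling family rules out any additive refinement, as is seen by summing. A violation of **WS 2** is a cancelling family of order two.

## 3 DECISION-MAKING WITH CONSISTENT TRADE-OFFS

A *context* for state $i$ is an assignment $h$ of consequences to the other states. We write $M(p,h)$ for the value of the act that gives $p$ in state $i$ and $h$ elsewhere. A number in the place of $h$ denotes a constant context.

**Definition 4** An *improvement* is a triple $\alpha=(i,p,q)$ with $p<q$. Its *spans* are the pairs $(M(p,h),M(q,h))$, where $h$ is any context for $i$. We say that $\alpha$ *outweighs* $\beta$, written $\alpha\rhd\beta$, if $\alpha$ has a span $(a,b)$ and $\beta$ has a span $(a',b')$ with
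$$a<a'\le b'<b .$$

Suppose that a traveller prefers the train to the car. The car journey is then shortened in case of rain, and the train journey is shortened in case of a strike. If she now prefers the car, the first improvement has outweighed the second. The axiom forbids any other pair of travel plans from revealing the opposite.

**CT** *Consistent trade-offs*: there are no improvements $\alpha,\beta$, equal or not, with $\alpha\rhd\beta$ and $\beta\rhd\alpha$.

This axiom is related to triple cancellation and to the revealed orderings of trade-offs in [Wakker 1989]. Unlike those conditions, it draws no conclusion from an indifference. A violation consists of four strict preferences, which form a cancelling family.

**Proposition 2** *The criteria $\max_i \phi_i(f_i)$ and $\min_i\phi_i(f_i)$, with nondecreasing $\phi_i$, satisfy* **CT**.

*Proof.* Consider the maximum. If $(i,p,q)\rhd(j,p',q')$ through spans $(a,b)$ and $(a',b')$, then $a<b$ forces $b=\phi_i(q)$. Hence $\phi_i(q)>b'\ge\phi_j(q')$, which is an asymmetric relation. The minimum is dual. □

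This covers both possibilistic utilities, as well as their variants in which another continuous t-norm combines plausibility and utility. The next example shows that an axiom involving fewer preferences cannot replace **CT**.

**Proposition 3** *There is a criterion on three states that has no cancelling family of order at most three, and hence satisfies* **WS 2**, *but is not refined by any complete preorder satisfying* **Sav 2**.

*Proof.* Use the scale $[-1,1]$, and put
$$M(f)=\min\Big(0,\max\big(f_1,f_2,\tfrac{f_3-1}2\big)\Big)+\max\Big(0,\min\big(f_1,f_2,\tfrac{f_3+1}2\big)\Big).$$
With $a=-\frac34$, $a'=-\frac14$, $b=\frac14$ and $b'=\frac34$, we have
$$(a',-1,-1)\succ(a,-1,0),\qquad (1,b,0)\succ(1,b',-1),$$
$$(1,b',0)\succ(1,b,1),\qquad (a,-1,1)\succ(a',-1,0).$$
In a refinement satisfying **Sav 2**, the first line gives $(a',b,-1)\succ(a,b,0)\succ(a,b',-1)$. The second gives $(a,b',0)\succ(a,b,1)\succ(a',b,0)$. Together these contradict **Sav 2**.

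Now take a cancelling family. For each member $f\succ g$, choose $t\ne0$ strictly between $M(g)$ and $M(f)$.

- If $t<0$, call the member *low* and put $\theta=(t,t,2t+1)$. Then $g_i<\theta_i$ for all $i$, and $f_i>\theta_i$ for some $i$.
- If $t>0$, call it *high* and put $\theta=(t,t,2t-1)$. Then $f_i>\theta_i$ for all $i$, and $g_i<\theta_i$ for some $i$.

Choose the $t$ so that no $\theta_i$ is a consequence used in the family. A point crossed upward by one member ($g_i<\theta_i<f_i$) must be crossed downward by another.

If there is a low member, the one with the largest $t$ crosses some $\theta_i$ upward. No low member crosses this point downward, so a high member does. Since high members have $f_1,f_2>0$, this forces $i=3$. Thus there are a low member with $f_3>g_3$ and a high member with $f_3<g_3$. Dually, if there is a high member, there are a high member with $f_3>g_3$ and a low member with $f_3<g_3$. So the family has at least four members. □

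## 4 AXIOMATIZATION OF THE LIMITS OF EXPECTED UTILITY

Three lemmas are needed, and all of them assume that $M$ is a criterion satisfying **CT**. We view $(i,p,q)$ as the interval $[p,q]$ in the $i$-th copy of $[0,1]$. Thus improvements can be cut into pieces, and can contain or overlap one another. By monotonicity,
$$\alpha\supseteq\alpha'\rhd\beta'\supseteq\beta\quad\Longrightarrow\quad\alpha\rhd\beta.\tag{1}$$
The *mirror image* of $M$ is the criterion $1-M(1-f)$. Reflection preserves inclusion and outweighing, so the mirror image also satisfies **CT**.

The first lemma adapts the classical argument that non-crossing segments can be ordered from top to bottom [Guibas & Yao 1980].

**Lemma 1** *The relation $\rhd$ has no cycle.*

*Proof.* The set of spans of $\alpha=(i,p,q)$ is connected. Since $\alpha\rhd\alpha$ fails, it is a chain for the coordinatewise order. The sum of the two coordinates attains its maximum $e(\alpha)=M(p,1)+M(q,1)$ on it.

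Take a shortest cycle. By **CT** its length is at least three. Let $\beta$ minimize $e$ on the cycle, with neighbours $\alpha\rhd\beta\rhd\gamma$. Choose spans $a$ of $\alpha$, $b$ and $b'$ of $\beta$, and $c$ of $\gamma$, such that
$$a_1<b_1,\quad b_2<a_2,\qquad b'_1<c_1,\quad c_2<b'_2 .$$

Suppose $b\le b'$. We claim that $\alpha$ has a span $a'$ with $a'_1\le b'_1$ and $a'_2\ge b'_2$. If $a_2\ge b'_2$, take $a'=a$. Otherwise
$$a_1+a_2<b'_1+b'_2\le e(\beta)\le e(\alpha),$$
so $\alpha$ has a span $a'$ with the same coordinate sum as $b'$. The inequality $a'_1>b'_1$ would give $\beta\rhd\alpha$. This proves the claim, and $a'$ and $c$ show that $\alpha\rhd\gamma$.

Suppose $b'\le b$. Then $\gamma$ has a span $c'$ with $c'_1\ge b_1$ and $c'_2\le b_2$. Indeed, take $c$ if $c_1\ge b_1$. Otherwise take a span of $\gamma$ with the same sum as $b$, and use the failure of $\gamma\rhd\beta$. Again $\alpha\rhd\gamma$.

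In both cases the cycle can be shortened, a contradiction. □

The main difficulty comes from ties. Two spans that start from the same value do not reveal outweighing, and $M$ may be flat in many places. The second lemma provides intervals of values on which ties are harmless. It is here that we use the constant acts.

**Lemma 2** *Every nonempty open interval $I\subseteq(0,1)$ contains a nonempty open interval $J$ such that the following holds, either for $M$ and $J$ or for their mirror images:*

(T) *an improvement with a span $(c,c)$, $c\in J$, has no span $(y,y')$ with $y\in J$ and $c\le y<y'$.*

*Proof.* Let $m_i^-(t)\le t\le m_i^+(t)$ be the values of $t$ in state $i$ in the contexts $0$ and $1$.

Suppose first that every $t\in I$ satisfies $m_i^+(t)=t=m_j^-(t)$ for some $i,j$. Finitely many closed sets then cover $I$, so one pair $(i,j)$ works on an open interval $J$. If $i\ne j$, take $s<t$ in $J$. An act giving $s$ in state $i$ and $t$ in state $j$ would have value at most $s$ and at least $t$. So $i=j$, and $M(f)=f_i$ whenever one of these two numbers is in $J$. No improvement in state $i$ then has a span $(c,c)$ with $c\in J$, and no improvement in another state changes a value in $J$. Hence (T) holds.

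Otherwise, after taking mirror images if necessary, some $t\in I$ has $m_i^+(t)>t$ for all $i$. Choose $J\subseteq I$ around $t$ so that
$$m_i^+(p)>\sup J\quad\text{for all } i\in S,\ p\in J .$$
Fix $c\in J$. Call an improvement *active* if it has a span $(y,y')$ with $y\in J$ and $c\le y<y'$.

(a) *An active improvement outweighs every $(i,p,q)$ with $p$ and $q$ close enough to $c$.* Take $w\in J\cap(y,y')$. For $p$ close to $c$ we have $M(p,0)\le p<w<M(p,1)$, so $M(p,h)=w$ for some $h$. By uniform continuity, $M(q,h)<y'$ when $q-p$ is small.

(b) *In some state $i$, $M(c+\varepsilon,c)>c$ for all $\varepsilon>0$.* Suppose not. Then there is $d>0$ such that $M(c+d,c)=c$ in every state. Let $\theta=(i,c+d',c+d)$ with $0<d'<d$, and suppose that $\theta$ is active.

By (a), for small $\varepsilon$ it outweighs $(j,c,c+\varepsilon)$ for every $j$. Raise the constant act $c$ to $c+\varepsilon$ one state at a time. The first step that changes the value is an improvement $\beta=(j,c,c+\varepsilon)$ with a span $(c,c')$, where $c'>c$. In the constant context $c+\eta$, with $\eta>0$, the span of $\theta$ starts strictly above $c$. Its end tends to $M(c+d,c)=c$ as $\eta\to0$. So $\beta\rhd\theta$, contrary to **CT**.

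Thus no such $\theta$ is active. By continuity in $d'$, no $(i,c,c+d)$ is active either. Raising the constant act $c$ to $c+d$ one state at a time therefore never changes its value, which is absurd. This proves (b).

Take $i$ as in (b). For any small $\varepsilon>0$ and then a small enough $\eta>0$, we have $M(c+\varepsilon,c-\eta)>c$. So $\beta=(i,c-\eta,c+\varepsilon)$ has a span that starts at $c-\eta$ and ends above $c$. It outweighs every improvement with a span $(c,c)$. Since $\beta$ can be taken arbitrarily close to $c$, (a) and **CT** show that such an improvement is not active. This is (T). □

For two acts, let $\mathrm{Up}(f,g)$ consist of the improvements $(i,g_i,f_i)$ with $g_i<f_i$. Let $\mathrm{Down}(f,g)$ consist of the $(j,f_j,g_j)$ with $f_j<g_j$. Every point $p$ of a member of $\mathrm{Down}(f,g)$ satisfies
$$M(p,0)\le M(g)\quad\text{and}\quad M(f)\le M(p,1).\tag{2}$$

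We shall measure improvements by counting, as in the method of standard sequences [Krantz et al. 1971]. The unit, however, is a class of improvements.

**Definition 5** A class $\mathcal B$ of improvements is *upward closed* if it includes every improvement that contains or outweighs one of its members. Then $N(\alpha)$ is the supremum of the number of non-overlapping members of $\mathcal B$ contained in $\alpha$. We write $N(\mathrm{Up})$ and $N(\mathrm{Down})$ for the corresponding sums.

If $\alpha$ is cut into two pieces $\alpha'$ and $\alpha''$, then
$$N(\alpha')+N(\alpha'')\le N(\alpha)\le N(\alpha')+N(\alpha'')+1.\tag{3}$$

**Lemma 3** *Let $f\succ g$. There are a constant $C$ and an improvement $\alpha^*$, having a span $(s,t)$ with $M(g)\le s<t\le M(f)$, such that*
$$N(\mathrm{Up}(f,g))\ \ge\ N(\mathrm{Down}(f,g))+N(\alpha^*)-C$$
*for every upward closed class for which $N(\mathrm{Down}(f,g))$ is finite.*

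*Proof.* The statement is invariant under taking mirror images, with $f\succ g$ replaced by $1-g\succ1-f$. So we may assume that (T) holds on an interval $J\subseteq(M(g),M(f))$. We first show:

(∗) if a piece $\beta=(j,p,q)$ of a member of Down has a span $(z,y)$ with $z,y\in J$, then every improvement with a span $(z,y')$, $y'>y$, outweighs $\beta$.

Let $h$ be the context giving $(z,y)$. Raise $h$ continuously to $1$, one state after another. By (2), $M(p,1)>z$. Let $h'$ be the last context on this path with $M(p,h')=z$. The improvements leading from $h$ to $h'$ all have the span $(z,z)$. Apply them in turn with $q$ in state $j$. By (T), the value stays at $y$, so $M(q,h')=y$. Slightly beyond $h'$, the span of $\beta$ starts above $z$ and ends below $y'$. This proves (∗).

Fix $y^-<y^+$ in $J$. Choose $\rho>0$ such that improvements of length less than $\rho$ change values by less than $y^--\inf J$. Let $\Gamma$ be the path that raises the states of Up from $g$ to $f$, one after another. When the other states are set as in $f$, the value rises along $\Gamma$ from at most $M(g)$ to $M(f)$. Choose a stretch $\alpha^*$ of $\Gamma$, within one state, along which this value rises from $s$ to $t$, where $y^+<s<t$. Put $C=n+n/\rho$. None of these choices depends on a class.

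Now let $\mathcal B$ be given. Cut the members of Down into pieces $\beta_1,\dots,\beta_K$, of which $N(\mathrm{Down})$ belong to $\mathcal B$. List them from top to bottom within each state. Choose
$$y^-\le y_0<y_1<\dots<y_K=y^+.$$
Starting from $g$, follow $\Gamma$ until the value is $y_0$. At stage $r=1,\dots,K$, undo $\beta_r$, so that the value drops from $y_{r-1}$ to some $z_r\le y_{r-1}$. Then follow $\Gamma$ along a further stretch $\alpha_r$ until the value is $y_r$. This is always possible, because at the end of $\Gamma$ the act would dominate $f$.

The stretch $\alpha_r$ lies within one state, except at fewer than $n$ stages. The piece $\beta_r$ is shorter than $\rho$, and hence $z_r\in J$, except at no more than $n/\rho$ stages. At every other stage, $\alpha_r$ has the span $(z_r,y_r)$ and $\beta_r$ has the span $(z_r,y_{r-1})$. By (∗), $\alpha_r\rhd\beta_r$. So at least $N(\mathrm{Down})-C$ of the $\alpha_r$ belong to $\mathcal B$.

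After stage $K$, the states outside Up are set as in $f$ and the value is $y^+<s$. Hence $\alpha^*$ has not been reached, and it overlaps none of the $\alpha_r$. The inequality follows. □

**Theorem 1** *Axiomatization of the limits of expected utility. For a criterion $M$, the following are equivalent.*

1. *$M$ satisfies* **CT**.
2. *$M$ has no cancelling family of any order.*
3. *For every finite $Y\subset[0,1]$, some state-dependent expected utility refines $M$ on $Y^S$.*
4. *$M$ is a uniform limit of certainty equivalents of continuous state-dependent expected utilities.*
5. *Some state-dependent expected utility, with values in an ordered field extending $\mathbb R$, refines $M$ on all acts.*

The proof has five steps. The first three show that 1 implies 2. Suppose that **CT** holds and that $f^k\succ g^k$, $k=1,\dots,m$, is a cancelling family. Write $\mathrm{Up}^k$ and $\mathrm{Down}^k$ for its sets of improvements. Let $\alpha_k^*$ and $C_k$ be given by Lemma 3, and fix an integer
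$$H>nm^2+\sum_kC_k .$$

**Step 1.** *Candidate units.* Cut $\alpha_k^*$ into a set $G_k$ of $H$ pieces, each having a span $(s',t')$ with $M(g^k)\le s'<t'\le M(f^k)$.

For each $\delta\in G_k$, the members of $\mathrm{Down}^k$ can be cut into finitely many pieces that are all outweighed by $\delta$. Indeed, take $w$ strictly inside this span $(s',t')$ of $\delta$. By (2), every piece has a span starting at $w$. By uniform continuity, this span ends below $t'$ if the piece is short enough.

**Step 2.** *One unit for the whole family.* By Lemma 1, the transitive closure $\rhd^+$ of $\rhd$ is a strict partial order on all improvements. Extend its restriction to $G=\bigcup_kG_k$ to a linear order $>$ on $G$. Put
$$\delta_k=\min G_k,\qquad \delta_*=\max_k\delta_k .$$
Let $\mathcal B$ consist of the $\gamma$ such that $\gamma\supseteq\delta$ or $\gamma\rhd^+\delta$ for some $\delta\in G$ with $\delta\ge\delta_*$. By (1), $\mathcal B$ is upward closed.

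For an index $k$ with $\delta_k=\delta_*$, all of $G_k$ lies in $\mathcal B$. So $N(\alpha_k^*)\ge H$ for that index.

On the other hand, no $\delta_k$ outweighs a member of $\mathcal B$. Otherwise $\delta_k\rhd^+\delta$ for some $\delta\ge\delta_*$, and then $\delta_k>\delta_*$. By Step 1, each $\mathrm{Down}^k$ can therefore be cut into finitely many pieces that contain no member of $\mathcal B$. By (3), every $N(\mathrm{Down}^k)$ is finite.

**Step 3.** *Counting.* Summing the inequalities of Lemma 3 gives
$$\sum_kN(\mathrm{Up}^k)\ \ge\ \sum_kN(\mathrm{Down}^k)+H-\sum_kC_k .\tag{4}$$
In each state the family uses at most $m$ consequences. Call an interval between two consecutive ones *elementary*. Since the family cancels, each elementary interval is covered by as many $\mathrm{Up}^k$ as $\mathrm{Down}^k$. Cut all members of the $\mathrm{Up}^k$ and $\mathrm{Down}^k$ into elementary intervals. The former need at most $nm^2$ cuts, so (3) gives
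$$\sum_kN(\mathrm{Up}^k)\ \le\ \sum_kN(\mathrm{Down}^k)+nm^2<\infty .$$
This contradicts (4). Hence 1 implies 2.

**Step 4.** *2 implies 3.* Take the numbers $u_i(y)$, $y\in Y$, as unknowns. Require $U(f)-U(g)>0$ whenever $f\succ g$ in $Y^S$, and $u_i(y')-u_i(y)>0$ whenever $y<y'$. Suppose that this system has no solution. By Gordan's theorem of the alternative, a nontrivial combination of the left-hand sides, with nonnegative integer coefficients, vanishes identically.

This combination involves a nonempty list of preferences $f^k\succ g^k$, since the inequalities of the second kind can be satisfied. Evaluate it with $u_i$ equal to the indicator of $[y,1]$ and the other functions zero. We find that at least as many $g_i^k$ as $f_i^k$ are $\ge y$. So in each state the sorted list $(g_i^k)_k$ dominates the sorted list $(f_i^k)_k$. Raise each $f_i^k$ to the matching entry. The preferences remain strict and now form a cancelling family, contrary to 2.

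**Step 5.** *The other implications.* Assume 3. Take $Y=\{0,1/\ell,\dots,1\}$, interpolate the $u_i$ linearly, and let $E$ be the certainty equivalent. Let $f^-\le f\le f^+$ be the roundings of $f$ to $Y^S$. Every $c\in Y$ with $c<M(f^-)$ has $U(c,\dots,c)<U(f^-)\le U(f)$, and similarly above $M(f^+)$. Hence
$$M(f^-)-1/\ell\le E(f)\le M(f^+)+1/\ell ,$$
and uniform continuity gives 4.

To obtain 5, take an ultrafilter on the finite subsets of $[0,1]$ that contains $\{Y:y\in Y\}$ for each $y$. The solutions given by 3 define functions $u_i$ with values in the corresponding ultrapower of $\mathbb R$. Each required strict inequality holds on a set of the ultrafilter, and hence in the ultrapower.

Finally, a violation of **CT** is a cancelling family. It contradicts 5 directly. It contradicts 4 because its four strict preferences would hold for a close enough approximation. □

Theorem 1 provides conditional preferences for all these criteria.

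**Corollary 1** *If $M$ satisfies* **CT**, *it is refined by a complete preorder that satisfies* **Sav 2** *and is strictly increasing in every state. There are complete preorders $\preceq_A$, each depending only on the consequences on $A$, such that*

- *$fAh\prec gAh$ for some $h$ implies $f\prec_A g$;*
- *$f\preceq_A g$ for all cells $A$ of a partition of $S$ implies $f\preceq g$.*

*Proof.* With the functions of statement 5, rank acts given $A$ by $\sum_{i\in A}u_i(f_i)$. □

## 5 FROM LIMITS OF EXPECTED UTILITY TO SUGENO INTEGRALS

Theorem 1 needs a connected scale. With two consequences, outweighing never occurs, since it requires three distinct values. For Sugeno integrals, however, the finite problem can be solved directly, and with a state-independent utility.

Let $L=\{0,\dots,m\}$, and let $\sigma:2^S\to L$ be monotone with $\sigma(\emptyset)=0$ and $\sigma(S)=m$. Its *cuts* are the families $W_k=\{A:\sigma(A)\ge k\}$, $1\le k\le m$. The Sugeno integral $u_S$ on $L^S$ is determined by
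$$u_S(f)\ge k\iff\{i:f_i\ge k\}\in W_k .$$

**Definition 6** A state is *relevant* to a cut $W$ if it belongs to a minimal member of $W$. It is *necessary* if it belongs to every member, and *sufficient* if its singleton is a member. The cut is

- *optimistic with support $R$* if $W=\{A:A\cap R\neq\emptyset\}$;
- *pessimistic with support $R$* if $W=\{A:A\supseteq R\}$;
- *weighted* if some nonnegative additive $w$ has $w(A)>w(B)$ for all $A\in W$ and $B\notin W$.

The cuts of a possibility measure are optimistic, and those of a necessity measure are pessimistic. Reversing the scale exchanges these two kinds of cuts, and exchanges necessary and sufficient states.

**Lemma 4** *Assume* **WS 2**. *Let $W_k$ be optimistic with support $R$, and let $k'>k$. Then either $R$ contains all states relevant to $W_{k'}$, or all states of $R$ are necessary for $W_{k'}$.*

*Proof.* Suppose that a minimal member $B$ of $W_{k'}$ contains some $j\notin R$ and misses some $i\in R$. On the states $(i,j)$, compare the consequences $(k,k)$ and $(0,m)$. With $0$ elsewhere, only the first act reaches the value $k$. With $m$ on $B\setminus\{j\}$ and $0$ elsewhere, only the second reaches $k'$. This contradicts **WS 2**.

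So every minimal member of $W_{k'}$ is contained in $R$ or strictly contains $R$. By minimality, the two cases cannot both occur. □

**Theorem 2** *Refinement of finite Sugeno integrals. A subjective expected utility refines $u_S$ on $L^S$ if and only if there is $\kappa\in\{1,\dots,m\}$ such that:*

(a) *$W_\kappa$ is weighted, $W_k$ is optimistic for $k<\kappa$, and $W_k$ is pessimistic for $k>\kappa$;*

(b) *the supports $R_k$, $k\neq\kappa$, form a chain under inclusion;*

(c) *if $R_k$ does not contain all states relevant to $W_\kappa$, then its states are necessary for $W_\kappa$ when $k<\kappa$, and sufficient for $W_\kappa$ when $k>\kappa$.*

*Proof.* The utility must be strictly increasing, and we normalize it by $u(0)=0$ and $u(m)=1$. Among the acts with $\{i:f_i\ge k\}=A$, the least is $kA0$ and the greatest is $mA(k-1)$. So $(P,u)$ refines $u_S$ exactly when, for all $k$, $A\in W_k$ and $B\notin W_k$,
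$$P(A)\,u(k)>P(B)+P(S\setminus B)\,u(k-1).\tag{5}$$

**Step 1.** *Necessity.* If $W_k$ is not optimistic, it has a minimal member $A$ with at least two states. Removing the least probable one gives $B\notin W_k$ with $P(B)\ge P(A)/2$. By (5), $u(k)>1/2$. Dually, if $W_k$ is not pessimistic, then $u(k-1)<1/2$.

Let $\kappa$ be the least $k$ with $u(k)\ge1/2$. Since (5) shows that $W_\kappa$ is weighted by $P$, we obtain (a). The supports on each side of $\kappa$ are nested because the cuts decrease. Lemma 4 and its dual give the rest of (b), and (c).

**Step 2.** *Construction.* We use the big-stepped weights of [Fargier & Sabbadin 2005] on both sides of $\kappa$. Let $Q$ be the set of states relevant to $W_\kappa$.

Supports that fail to contain $Q$ cannot occur on both sides. Otherwise, by (c), $W_\kappa$ would have a necessary state and a sufficient state. These would coincide and make up all of $Q$, so those supports would contain $Q$ after all. By duality, assume that $R_k\supseteq Q$ for all $k>\kappa$.

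Let $R^*$ be the largest support that does not contain $Q$, or $\emptyset$ if there is none. Its states are necessary for $W_\kappa$, so $R^*\subsetneq Q$. The supports, together with $Q$ and $S$, form a chain. Its successive differences, starting from $\emptyset$, divide $S$ into ordered blocks. One of them is the *core* $Q\setminus R^*$.

List the blocks, in their order, together with the levels $k\ne\kappa$. Place $k$ after the blocks contained in $R_k$ and before the others. On each side of $\kappa$, let levels farther from $\kappa$ come later; this is possible because their supports are at least as large. The first item is a block and gets the exponent $e=0$. The $r$-th item, $r\ge2$, gets $e=3^r$.

Take weights $w_i$ for $W_\kappa$, which we may perturb to be positive. For small $\varepsilon>0$, let $P(\{i\})$ be proportional to $w_i\varepsilon^{e}$, where $e$ is the exponent of the block of $i$. Put
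$$u(k)=\varepsilon^{e(k)}\quad(1\le k<\kappa),\qquad 1-u(k-1)=\varepsilon^{e(k)}\quad(\kappa<k\le m).$$

**Step 3.** *Verification.* For $k<\kappa$, the set $A$ meets $R_k$ and $B$ does not. The left side of (5) is at least a positive constant times $\varepsilon^{2e(k)}$, and the right side is $O(\varepsilon^{3e(k)})$. The case $k>\kappa$ is dual. For $k=\kappa$, inequality (5) reads
$$P(A)-P(B)>P(A)\,(1-u(\kappa))+P(S\setminus B)\,u(\kappa-1).$$
Let $\lambda$ be the probability of the core. We have $1-u(\kappa)=o(\lambda)$, $u(\kappa-1)=o(1)$ and $A\supseteq R^*$.

If $B\supseteq R^*$, then $A$ has strictly more weight than $B$ in the core. So the left side is at least a positive constant times $\lambda$, while the right side is $o(\lambda)$. Otherwise put $\nu=P(R^*\setminus B)$, so that $\lambda=o(\nu)$. The left side is at least $\nu-O(\lambda)$, and the right side is $o(\nu)$. Hence (5) holds for small $\varepsilon$. □

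Thus a refinable Sugeno integral can weigh states against one another at only one level. On a connected scale every cut is repeated over an interval of levels, and this exception disappears. Let now $\sigma:2^S\to[0,1]$ be monotone with $\sigma(\emptyset)=0$ and $\sigma(S)=1$. Its cuts are $\{A:\sigma(A)\ge t\}$, $0<t\le1$, and $u_S$ is a criterion.

**Theorem 3** *For a Sugeno integral on $[0,1]^S$, the following are equivalent.*

1. *It satisfies* **CT**.
2. *It satisfies* **WS 2**.
3. *Every cut is optimistic or pessimistic, and the supports form a chain.*
4. *It is a uniform limit of certainty equivalents of subjective expected utilities.*

*Proof.* Theorem 1 shows that 1 implies 2, and the last argument of its proof shows that 4 implies 1.

Assume 2. Let $W$ be the cut on an open interval of levels, and take $p<y<q$ in that interval. Suppose that $i$ is relevant to $W$ but neither necessary nor sufficient. Then $(i,p,q)$ has the span $(p,q)$ in a suitable context with values $0$ and $1$. It has the span $(y,y)$ in the constant context $y$. The ranking of these two contexts is reversed when $p$ is replaced by $q$, contrary to **WS 2**.

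So every relevant state is necessary or sufficient. A sufficient state and a different necessary state cannot coexist. Hence $W$ is optimistic or pessimistic. Supports of the same kind are nested. A pessimistic cut that is not optimistic contains no singleton, so it lies above all optimistic cuts. Lemma 4, applied to a finite subscale containing the values of $\sigma$, then gives 3.

Assume 3. On every finite subscale containing the values of $\sigma$, the conditions of Theorem 2 hold. Take for $\kappa$ the first level whose cut is not optimistic, or the last level if there is none. Interpolating $u$ on finer and finer subscales, as in Step 5 of Theorem 1, gives 4. □

These integrals are optimistic below some value and pessimistic above it, with one plausibility ordering of the states serving both parts. This is the pattern of the binary possibilistic utility of [Giang & Shenoy 2005]. The two possibilistic utilities are its extreme cases.

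## 6 CONCLUDING REMARKS

Among continuous monotone preferences, **CT** describes exactly the closure of state-dependent expected utility. The possibilistic criteria belong to this closure, and most Sugeno integrals do not. Inside it, conditional acts can be handled by an additive refinement. Outside it, four strict preferences involving two single-state improvements always exhibit the failure, whatever the number of states. Proposition 3 shows that four is the least possible number. It also shows that the absence of conditional preference reversals is strictly weaker than the possibility of restoring the sure-thing principle.

Two questions remain. First, the utilities in Theorem 1 depend on the state, as they do in [Debreu 1960]. We have obtained a common utility for Sugeno integrals, but we have no axiom for the closure of subjective expected utility in general. Second, Lemma 2 uses the fact that consequences and acts are evaluated on one scale. This is the commensurability assumption discussed by [Dubois, Prade, & Sabbadin 1998]. We do not know whether cancellation conditions of bounded order suffice without it.
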